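\documentclass{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\inner}[1]{\langle#1\rangle}

\begin{document}
\title{EXP3 in Stochastic Bandits: Tight Rates for the Regret and for Individual Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
EXP3 is the standard algorithm for adversarial bandits. With a learning rate proportional to $1/\sqrt{t}$, its full-information counterpart has bounded regret on stochastic instances with a unique best arm, but the corresponding rate for EXP3 has not been determined. We determine it up to instance-dependent constants, for every stochastic instance whose smallest mean loss $\mu_*$ is positive. A suboptimal arm with mean loss $\mu_i$ is played at round $T$ with probability $\Theta\big(T^{-1/2}(\mu_*/\mu_i)^{\log^*T}\big)$, where $\log^*$ is the iterated logarithm. The regret is $\Theta\big(\sqrt{T}\,(\mu_*/\mu')^{\log^*T}\big)$, where $\mu'$ is the smallest suboptimal mean. Thus the regret is $o(\sqrt{T})$ on each such instance, yet it eventually exceeds $\sqrt{T}$ divided by any fixed iterate of the logarithm. We also give an explicit last-iterate bound that is uniform over instances.
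\end{abstract}

\section{Introduction}

The EXP3 algorithm \cite{ACFS02} combines exponential weights with importance-weighted estimates. It needs no statistical assumption, which makes it a natural default when the environment may be hostile. This paper asks what that choice costs when the losses turn out to be i.i.d.

We study the usual anytime version, which works with losses and has no forced exploration \cite[Section 3.1]{BC12}. There are $K$ arms, and the cumulative estimates start at $\hat L_1=0$. At round $t$ the learner draws an arm $A_t$ from $p_t$, observes its loss $\ell_{t,A_t}\in[0,1]$, and sets $\hat L_{t+1}=\hat L_t+\hat\ell_t$, where
\[
p_{t,j}=\frac{e^{-\eta_t\hat L_{t,j}}}{\sum_k e^{-\eta_t\hat L_{t,k}}},\qquad
\hat\ell_{t,j}=\frac{\ell_{t,j}\ind\{A_t=j\}}{p_{t,j}},\qquad
\eta_t=\frac{\alpha}{\sqrt t}.
\]
Any $\alpha>0$ is allowed. The choice $\alpha=\sqrt{\log(K)/K}$ guarantees regret at most $2\sqrt{TK\log K}$ \cite[Theorem 3.1]{BC12}.

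On stochastic instances, logarithmic regret is attainable \cite{LR85}, and a line of work starting with \cite{BS12} seeks it without giving up adversarial guarantees. EXP3++ achieves polylogarithmic regret by adding exploration based on estimated gaps \cite{SS14,SL17}. Tsallis-INF achieves logarithmic regret by changing the regularizer \cite{ZS21}. Its last iterate is studied in \cite{ZHZ}, and its regret has recently been characterized through a limiting Markov process \cite{Dyn26}. With full information, no modification is needed: exponential weights with $\eta_t\propto1/\sqrt t$ already has bounded regret when the best arm is unique \cite{MG19}. EXP3 itself shows no such adaptivity in experiments \cite{SSAA13,SS14}.

For a fixed stochastic instance, however, the theory of anytime EXP3 has a wide gap. We know of no upper bound below the adversarial $O(\sqrt T)$, and no lower bound above the logarithmic one given by a change of measure. With a constant learning rate $\eta\propto1/\sqrt T$, a lower bound is easy: Jensen's inequality gives $\E p_{t,i}\ge e^{-\eta t}/K$, so the first $1/\eta$ rounds cost $\Omega(\sqrt T)$. With the decreasing rate, this argument gives only $\E p_{t,i}\ge e^{-O(\sqrt t)}$, which is summable. Moreover, a regret bound describes an average over rounds, and does not determine the quality of the distribution $p_T$ that the learner holds when it stops.

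We settle both the regret and the last-iterate question whenever the smallest mean loss $\mu_*$ is positive:
\begin{itemize}
\item The regret is $\Theta\big(\sqrt T(\mu_*/\mu')^{\log^*T}\big)$, where $\mu'$ is the smallest mean above $\mu_*$. We obtain matching bounds for each arm separately, and for suffixes of the run as short as $T^{1/2+\epsilon}$ (Theorem~\ref{thm:suffix}).
\item The same rate holds round by round. For every suboptimal arm $i$, we have $\Pr(A_T=i)=\Theta\big(T^{-1/2}(\mu_*/\mu_i)^{\log^*T}\big)$ (Theorem~\ref{thm:last}).
\item The constants above depend on the instance. We complement them with an $O(\sqrt{K\log K/T}\,\log T)$ last-iterate bound for the standard tuning, valid for all stochastic instances (Theorem~\ref{thm:free}). This part is a direct adaptation of an argument from \cite{SZ13}.
\end{itemize}

The iterated logarithm has a simple origin. Call $x=\log(\eta_t/p_{t,i})$ the \emph{depth} of arm $i$, and let round $t$ last $\eta_t$ units of time. The losses of the best arm reduce the depth at speed $\mu_*$. Pulls of arm $i$ increase it at expected speed $\mu_i$, through jumps of size about $e^x$. These jumps stay below a level $y$ only if $x$ is at most about $\log y$. Balancing the two motions shows that the time spent below $\log y$ is about $\mu_*/\mu_i$ times the time spent below $y$. The depth is typically at most polynomial in $T$, while most pulls occur at constant depth, and it takes $\log^*T+O(1)$ logarithms to get from one to the other.

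\section{Preliminaries}

The loss vectors $\ell_t\in[0,1]^K$ are i.i.d.\ with mean $\mu$. Let $\mu_*=\min_j\mu_j$ and $\Delta_j=\mu_j-\mu_*$, and let $S$ be the set of optimal arms, which need not be a singleton. The regret is $R_T=\sum_{t\le T}\E\Delta_{A_t}$. We write $\Fcal_t$ for the history before round $t$, and $\E_t$ for expectation given $\Fcal_t$. Except in Theorem~\ref{thm:free}, we assume $\mu_*>0$, fix an arm $i\notin S$, and put
\[
\theta=\frac{\mu_*}{\mu_i}\in(0,1),\qquad V_t=\frac{p_{t,i}}{\eta_t},\qquad X_t=-\log V_t .
\]

Logarithms are natural, and $\exp^k$ is the $k$-fold iterate of $\exp$. The iterated logarithm $\log^*x$ is the least $k\ge0$ with $x\le\exp^k(1)$. Note that $\theta^{\log^*T}$ decays more slowly than any negative power of $\log\log T$. The letter $C$ denotes a positive constant that may change from line to line. It may depend on $\alpha$, $K$, the loss distribution, and a parameter $\epsilon$ when one is present, as may the constants in $O(\cdot)$ and $\Theta(\cdot)$. In asymptotic statements, $T$ is larger than such a constant.

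We use the standard potential for exponential weights. Define
\[
\Phi_t=-\frac1{\eta_t}\log\sum_je^{-\eta_t\hat L_{t,j}},\qquad
\xi_t=\Phi_{t+1}-\Phi_t,\qquad
Z_{t,j}=\hat L_{t,j}-\Phi_t=\frac1{\eta_t}\log\frac1{p_{t,j}}\ge0 .
\]
With $\Gamma=\alpha K+\log(K)/\alpha$, we have
\begin{equation}\label{eq:xi}
-C\le\xi_t\le\ell_{t,A_t},\qquad \E_t[\ell_{t,A_t}-\xi_t]\le\frac{\Gamma}{2\sqrt t}.
\end{equation}
To see this, first update $\hat L$ at the fixed rate $\eta_t$. The potential increases by $-\eta_t^{-1}\log\sum_jp_{t,j}e^{-\eta_t\hat\ell_{t,j}}\ge0$. This is at most $\ell_{t,A_t}$ by Jensen's inequality. It is at least $\ell_{t,A_t}-\eta_t/(2p_{t,A_t})$, because $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Next, the derivative of the potential with respect to $1/\eta$ is minus the entropy of the weights. So changing the rate lowers the potential by an amount in $[0,\log(K)/(2\alpha\sqrt t)]$.

Since $X_t=\eta_tZ_{t,i}+\log\eta_t$, the depth evolves as
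\begin{equation}\label{eq:rec}
X_{t+1}=X_t+\ind\{A_t=i\}\,\ell_{t,i}\,e^{X_t}-\eta_t\xi_t-\delta_t,
\end{equation}
where $\delta_t=(\eta_t-\eta_{t+1})Z_{t+1,i}+\log(\eta_t/\eta_{t+1})$ satisfies
\begin{equation}\label{eq:delta}
0\le\delta_t\le\frac{1+\eta_{t+1}Z_{t+1,i}}{2t}=\frac{1+X_{t+1}-\log\eta_{t+1}}{2t}.
\end{equation}

\section{Regret and Suffix Averages}

Our first step is to show that the potential advances at speed close to $\mu_*$. For this we bound $r_t=\sum_{j\notin S}p_{t,j}$, using an exponential drift argument in the style of \cite{Hajek82}.

\begin{lemma}\label{lem:moment}
For all $t$, $\E r_t^{3/2}\le C\eta_t^{3/2}$. Consequently, $\E V_t^{3/2}\le C$ and $\E|\E_t\xi_t-\mu_*|\le C\eta_t$.
\end{lemma}
\begin{proof}
The consequences follow from $p_{t,i}\le r_t$ and Eq.~\eqref{eq:xi}. For the main claim, let $U_t=-\eta_t^{-1}\log(1-r_t)\ge0$. Then $U_t=\Phi_t^S-\Phi_t$, where $\Phi^S_t$ is the potential with the sum restricted to $S$. The argument for the upper bound on $\xi_t$, applied to $\Phi^S_t$, gives
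\[
U_{t+1}-U_t\le D_t:=\frac{\ell_{t,A_t}\ind\{A_t\in S\}}{1-r_t}-\xi_t .
\]
Let $\Delta$ be the smallest positive gap. By Eq.~\eqref{eq:xi},
\begin{equation}\label{eq:D}
\E_tD_t\le-\Delta r_t+C\eta_t,\qquad \E_t|D_t|\le2r_t+C\eta_t .
\end{equation}
On the event $\eta_tU_t\le1$, we have $|D_t|\le C$ and $r_t\ge\eta_tU_t/2$. Use $e^z\le1+z+z^2$ for $|z|\le1$. For a small enough constant $\lambda\in(0,\alpha^2]$, on this event,
\begin{equation}\label{eq:expdrift}
\E_te^{\lambda U_{t+1}}\le e^{\lambda U_t}\Big(1-\frac{\lambda\Delta}{4}\eta_tU_t+C\eta_t\Big)\le(1-\eta_t)e^{\lambda U_t}+C\eta_t .
\end{equation}
The last step holds because $e^{\lambda u}(C+1-\lambda\Delta u/4)$ is bounded above for $u\ge0$.

Fix a large $T$ and put $s=\lceil\sqrt T\rceil$. Let $\sigma$ be the first $t\ge s$ with $\eta_tU_t\le1/2$, and let $\zeta$ be the first $t>\sigma$ with $\eta_tU_t>1$. For $s\le t<\sigma$ we have $r_t\ge1/3$, so $\E_tD_t\le-\Delta/4$. Eq.~\eqref{eq:D} also gives $\E U_s\le C\sqrt s$. By optional stopping, $\E[\sigma-s]\le C\sqrt s$, and hence $\Pr(\sigma>T/4)\le CT^{-3/4}$.

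Iterating Eq.~\eqref{eq:expdrift} gives, for $t\ge\sigma$,
\begin{equation}\label{eq:iter}
\E\big[e^{\lambda U_t}\ind\{\zeta\ge t\}\mid\Fcal_\sigma\big]\le\exp\Big(\frac{\lambda}{2\eta_\sigma}-\sum_{j=\sigma}^{t-1}\eta_j\Big)+C .
\end{equation}
By Markov's inequality, $\Pr(\zeta=t)\le Ce^{-\lambda/(2\eta_t)}$. Summing over $t\ge s$ gives $\Pr(\zeta<\infty)\le C/T$. So the event $G=\{\sigma\le T/4,\ \zeta=\infty\}$ fails with probability at most $CT^{-3/4}$. If $\sigma\le T/4$ and $t=T$, the exponent in Eq.~\eqref{eq:iter} is negative, since $\lambda\le\alpha^2$. Hence $\E[e^{\lambda U_T}\ind_G]\le C$. As $r_T\le\min\{1,\eta_TU_T\}$, we conclude that $\E r_T^{3/2}\le C\eta_T^{3/2}+CT^{-3/4}\le C\eta_T^{3/2}$.
\end{proof}

We now make the balance between upward and downward motion precise, much as in level-crossing arguments for queues \cite{BP77}. With $\ell$ distributed as the loss of arm $i$, define
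\[
\Jcal f(x)=e^{-x}\,\E\big[f(x+\ell e^x)-f(x)\big],\qquad \Lcal f=\Jcal f-\mu_*f' .
\]
For an interval $I$ of rounds, let $w=w(I)=\sum_{t\in I}\eta_t$. Let $X_I$ be the depth at an independent random round, equal to $t\in I$ with probability $\eta_t/w$. Thus
\begin{equation}\label{eq:pulls}
\sum_{t\in I}\Pr(A_t=i)=\sum_{t\in I}\eta_t\E V_t=w\,\E e^{-X_I}.
\end{equation}

\begin{lemma}\label{lem:balance}
Let $I\subseteq\{1,\ldots,T\}$ be an interval. Suppose that $0\le f'\le1$ and that $f'$ is $1$-Lipschitz.
\begin{enumerate}
\item[(a)] If $f$ is constant on $[y,\infty)$ for some $y\ge0$, then $|\E\Lcal f(X_I)|\le C(y+\log T)\log(T)/w$.
\item[(b)] If $0\le f\le2$, then $\E\Lcal f(X_I)\ge-C\log(T)/w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply the three increments in Eq.~\eqref{eq:rec} in order. Since $p_{t,i}=\eta_te^{-X_t}$, the first changes $f$ by $\eta_t\E\Jcal f(X_t)$ in expectation. The second changes it by
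\[
-\eta_t\xi_tf'(X_t)+O\big(\eta_t^2+\eta_t\ind\{A_t=i\}\big),
\]
which has expectation $-\eta_t\mu_*\E f'(X_t)+O(1/t)$ by Lemma~\ref{lem:moment}. The third lowers it by $\rho_t=f(X_{t+1}+\delta_t)-f(X_{t+1})\ge0$. Summing over $I=\{a,\ldots,b\}$ gives
\[
w\,\E\Lcal f(X_I)=\E f(X_{b+1})-\E f(X_a)+\sum_{t\in I}\E\rho_t+O(\log T).
\]
This proves (b). For (a), note that $X_t\ge\log\eta_t\ge-C\log T$ for $t\le T+1$. So the two boundary terms differ by at most $y+C\log T$. Also, $\rho_t\le\delta_t\ind\{X_{t+1}<y\}\le C(y+\log T)/t$ by Eq.~\eqref{eq:delta}.
\end{proof}

The expected depth is of order $\sqrt T$, but the next lemma shows that the typical depth is far smaller.

\begin{lemma}\label{lem:tail}
For every fixed $\epsilon\in(0,1/2)$, $\Pr(X_T>T^\epsilon)\le C/\log\log T$.
\end{lemma}
\begin{proof}
For an interval $I\subseteq\{1,\ldots,T\}$, let $N_I(y)=w\,\E[e^{-X_I}\ind\{X_I\ge y\}]$. This is the expected number of pulls of arm $i$ during $I$ at depth at least $y$. Given $y\ge2$, let $f$ vanish on $(-\infty,y-1]$, with $f'(x)=x-y+1$ on $[y-1,y]$ and $f'(x)=e^{y-x}$ on $[y,\infty)$. Then $0\le f\le2$. If $x<\log(y/4)$, then $x+e^x\le2e^x<y-1$, so $\Jcal f(x)=0$. Otherwise $\Jcal f(x)\le2e^{-x}$. Lemma~\ref{lem:balance}(b) therefore gives
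\[
\mu_*e^yN_I(y)\le2N_I(\log(y/4))+C\log T .
\]
Applying this twice, and then using $N_I(y)\le we^{-y}$, we get for all large $x$
\begin{equation}\label{eq:long}
N_I(\log x)\le\frac Cx\Big(\frac{w(I)}{\log x\,\log\log x}+\log T\Big).
\end{equation}

By Eq.~\eqref{eq:xi}, the $\xi_t$ are bounded and $\E_t\xi_t\ge\mu_*-C\eta_t$. By Kolmogorov's maximal inequality for martingales, with probability at least $1-C/\log^2T$,
\[
\Phi_T-\Phi_t\ge\mu_*(T-t)-C\sqrt T\log T\qquad\text{for all }t\le T .
\]
Suppose this holds and $X_T>T^\epsilon$. Arm $i$ was pulled before round $T$, since otherwise $Z_{T,i}$ would be negative. If $t<T$ is the last such round, then
\[
T^\epsilon<\eta_TZ_{T,i}\le\eta_t\Big(Z_{t,i}+\frac1{p_{t,i}}\Big)-\eta_T(\Phi_T-\Phi_t)\le2e^{X_t}-\mu_*\eta_T(T-t)+C\log T .
\]
Put $x_j=2^jT^\epsilon$ and $I_j=\{t<T:\eta_T(T-t)\le x_j\}$, so that $w(I_j)\le3x_j$. The least $j\ge0$ with $t\in I_j$ satisfies $j\le\log_2T$ and $e^{X_t}\ge\mu_*x_j/4$. By Eq.~\eqref{eq:long}, such a pull exists with probability at most
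\[
\sum_{0\le j\le\log_2T}N_{I_j}\big(\log(\mu_*x_j/4)\big)\le C\log T\Big(\frac1{\log T\,\log\log T}+\frac{\log T}{T^\epsilon}\Big)\le\frac{C}{\log\log T}.\qedhere
\]
\end{proof}

We can now determine the number of pulls in any sufficiently long suffix.

\begin{theorem}\label{thm:suffix}
Suppose $0<\mu_*<\mu_i$, and fix $\epsilon\in(0,1/2)$. Uniformly over suffixes $I=\{a,\ldots,T\}$ with $w(I)\ge T^\epsilon$,
\[
\sum_{t\in I}\Pr(A_t=i)=\Theta\Big(w(I)\,(\mu_*/\mu_i)^{\log^*T}\Big).
\]
In particular, $R_T=\Theta\big(\sqrt T\,(\mu_*/\mu')^{\log^*T}\big)$, where $\mu'=\min_{j\notin S}\mu_j$.
\end{theorem}
\begin{proof}
By Eq.~\eqref{eq:pulls}, we must show that $\E e^{-X_I}=\Theta(\theta^{\log^*T})$. Let $F(x)=\Pr(X_I\le x)$. For $0\le y\le T^{\epsilon/2}$, choose $f_y$ with $f_y'(x)=\min\{1,(y+1-x)_+\}$. By Lemma~\ref{lem:balance}(a),
\begin{equation}\label{eq:flux}
\E\Jcal f_y(X_I)=\mu_*\E f_y'(X_I)+O(T^{-\epsilon/3}),\qquad F(y)\le\E f_y'(X_I)\le F(y+1).
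\end{equation}

\emph{Lower bound.} Let $y\ge16/\mu_*$. We always have $\Jcal f_y\le\mu_i$. For $x>2\log y$, since $f_y'$ is nonincreasing,
\[
\Jcal f_y(x)\le y^{-2}(y+1-x)_+f_y'(x)\le f_y'(x)/y .
\]
Substituting into Eq.~\eqref{eq:flux} and rearranging,
\begin{equation}\label{eq:down}
F(2\log y)\ge\theta\Big(1-\frac1{\mu_*y}\Big)F(y)-CT^{-\epsilon/3}.
\end{equation}
Start at $y_0=T^{\epsilon/2}$, set $y_{k+1}=2\log y_k$, and stop as soon as $y_k\le16/\mu_*$. Before stopping, $y_{k+1}/4\le\log(y_k/4)$ and $y_{k+1}\le y_k/2$. The first inequality shows that there are at most $\log^*T$ steps. The second shows that the factors $1-1/(\mu_*y_k)$ used in these steps have product at least $1/2$.

By Lemma~\ref{lem:tail}, $\Pr(X_t>y_0)\le1/4$ for $C\le t\le T$. The rounds $t<C$ have relative weight $O(1/w)$, so $F(y_0)\ge1/2$. Iterating Eq.~\eqref{eq:down}, whose errors add up geometrically, we obtain
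\[
\E e^{-X_I}\ge e^{-16/\mu_*}F(16/\mu_*)\ge e^{-16/\mu_*}\Big(\frac14\theta^{\log^*T}-CT^{-\epsilon/3}\Big).
\]

\emph{Upper bound.} We have $\Jcal f_y\ge0$, and $\Jcal f_y(x)=\mu_i$ whenever $2e^x\le y$. Put $h(x)=2e^x+1$. Taking $y=2e^x$ in Eq.~\eqref{eq:flux} gives
\[
F(x)\le\theta F(h(x))+CT^{-\epsilon/3}\qquad\text{whenever }h(x)\le\log T .
\]
For $x\ge0$ we have $h(x)+2\le e^{x+2}$, so the $k$-fold iterate satisfies $h^k(x)\le\exp^k(x+2)$. For $k=\log^*T-\log^*(x+2)-2$, this is less than $\log T$. Hence
\[
F(x)\le\theta^{\log^*T-\log^*(x+2)-2}+CT^{-\epsilon/3},
\]
and this bound holds trivially if $k\le0$. It follows that
\begin{equation}\label{eq:trunc}
\E\min\{1,e^{-X_I}\}=\int_0^\infty e^{-x}F(x)\,dx\le C\theta^{\log^*T}.
\end{equation}

To remove the truncation, let $M=T^{\epsilon/2}$ and choose $f$ with $f'(x)=\min\{M,(e^{-x}-1)_+\}$. On $[x,x+e^x]$, the function $f'$ is $e^{-x}$-Lipschitz, so it is at least $f'(x)-1$. Also $\Lcal f=f'=0$ on $[0,\infty)$. Thus $\Lcal f(x)\ge\Delta_if'(x)-\ind\{x\le0\}$. Lemma~\ref{lem:balance}(a), applied to $f/(M+1)$, gives
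\[
\Delta_i\,\E f'(X_I)\le F(0)+CT^{-\epsilon/3}\le C\theta^{\log^*T}.
\]
Finally, $e^{-x}\le\min\{1,e^{-x}\}+f'(x)+e^{-3x/2}/\sqrt M$. Taking expectations, and using Eq.~\eqref{eq:trunc} and Lemma~\ref{lem:moment}, gives $\E e^{-X_I}\le C\theta^{\log^*T}$.

For the regret, take $I=\{1,\ldots,T\}$, so that $w(I)=\Theta(\sqrt T)$, and sum over the suboptimal arms.
\end{proof}

\section{Convergence of Individual EXP3 Iterates}

Theorem~\ref{thm:suffix} determines averages of $\E V_t$ over short suffixes. To pass to a single round, we show that $\E V_t$ is nearly constant on such a suffix. The difficulty resembles the one in strong renewal theorems with infinite mean \cite{Erickson70}. We handle it by comparing the depth with the Markov process $(Y_u)_{u\ge0}$ generated by $\Lcal$.

This process has an explicit construction. Let $\omega_1,\omega_2,\ldots$ be standard exponential variables and let $l_1,l_2,\ldots$ be losses of arm $i$, all independent of each other and of $Y_0$. Set
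\begin{equation}\label{eq:chain}
v_0^+=e^{-Y_0},\qquad v_k=v_{k-1}^++\mu_*\omega_k,\qquad v_k^+=v_ke^{-l_k/v_k}.
\end{equation}
During its $k$-th \emph{segment}, $Y$ decreases at speed $\mu_*$, until $e^{-Y}$ has grown from $v_{k-1}^+$ to $v_k$. It then jumps up by $l_k/v_k$. In other words,
\begin{equation}\label{eq:Y}
\text{if }\ y=Y_0-\mu_*u+\sum_{j<k}\frac{l_j}{v_j}\ \text{ satisfies }\ v_{k-1}^+\le e^{-y}<v_k,\ \text{ then }\ Y_u=y .
\end{equation}

\begin{lemma}\label{lem:mix}
Let $m\ge2$ be an integer, and fix $Y_0\in[-\log m,m]$. If $u,u'\ge m^6/2$ and $|u-u'|\le m^{1/4}$, then the laws of $Y_u$ and $Y_{u'}$ are within $Cm^{-1/4}$ in total variation.
\end{lemma}
\begin{proof}
We may assume that $m$ is large. Put $B=1/\Delta_i$, and call a time at which $e^{-Y}$ reaches $B$ from below a \emph{renewal}. The process restarts at each renewal, since the $\omega_k$ are memoryless. Let $\tau_m$ be the $m$-th renewal, and let $J$ be the index of its segment.

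We first bound $\tau_m$. Call segment $k$ \emph{low} if $v_{k-1}^+<B$. Given the earlier segments, a low segment contains a renewal with probability at least $e^{-B/\mu_*}$. So the expected number of low segments among the first $J$ is at most $Cm$. On a low segment, $v_k^+-v_{k-1}^+$ has conditional mean at most $1$. On any other segment the conditional mean is at most $-\Delta_i/2$, because $v_k^+\le v_k-l_k+1/(2v_k)$. Since $v_k^+\ge0$ and $v_0^+\le m$, optional stopping and monotone convergence give $\E J\le Cm$. Thus, with probability at least $1-C/m$, we have $J\le m^2$ and $\min_{k\le m^2}\omega_k\ge m^{-3}$. On this event, using $v_k\ge\mu_*\omega_k$,
\[
\mu_*\tau_m=Y_0+\log B+\sum_{k<J}l_k/v_k\le Cm^5 .
\]
Hence $\Pr(\tau_m>m^6/2)\le C/m$. As the times between renewals are i.i.d.\ and positive, the finiteness of $J$ also shows that $Y$ is defined for all $u\ge0$.

Next, let $\nu$ be the law of the time between renewals. After a renewal, the next jump occurs at $e^{-Y}=v=B+\mu_*\omega$, with a loss $l$. With positive probability, $ve^{-l/v}<B$ and the following segment contains a renewal. The elapsed time is then $l/(\mu_*v)$, which has a density given $l>0$. So $\nu$ has a nonzero absolutely continuous part.

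The rest is a standard smoothing argument (see \cite{Lindvall92}). The convolution of two bounded densities is continuous, so $\nu*\nu$ dominates $c$ times the uniform law on some interval, for some $c>0$. Hence $\tau_m$ can be represented as a sum of $N\sim\mathrm{Bin}(\lfloor(m-1)/2\rfloor,c)$ independent uniform variables, plus a remainder that is independent of them given $N$. For $N\ge1$, this sum has a unimodal density bounded by $C/\sqrt N$. Therefore the laws of $\tau_m$ and $\tau_m+a$ are within $C(1+|a|)/\sqrt m$ in total variation.

Finally, let $g$ take values in $[0,1]$. Put $\psi(u)=\E[g(Y_u)\mid Y_0=-\log B]$ for $u\ge0$, and $\psi(u)=0$ otherwise. For $u\ge m^6/2$, restarting at $\tau_m$ gives $\E g(Y_u)=\E\psi(u-\tau_m)+O(1/m)$. The same holds for $u'$, and the claim follows.
\end{proof}

For the comparison with EXP3, fix $T$ and set
\[
m=\lfloor T^{1/360}\rfloor,\qquad n=m^6,\qquad \eta=\eta_T=\Theta(n^{-30}),\qquad s=T-\lceil n/\eta\rceil,\qquad u_t=\eta(t-s).
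\]
The exponents are chosen for convenience. Let $H$ be the event $-\log m\le X_s\le m$.

\begin{lemma}\label{lem:couple}
EXP3 can be coupled with a process $Y$ which, given $\Fcal_s$, is the process above started at $Y_0=X_s$, so that for every $t$ with $1\le u_t\le2n$,
\[
\Pr\big(H\cap\{|X_t-Y_{u_t}|>1/n\}\big)\le C/n .
\]
\end{lemma}
\begin{proof}
Let $t_0=s-1$, and let $t_1<t_2<\cdots$ be the rounds from $s$ onward in which arm $i$ is pulled. Put $q_j=-\log(1-p_{j,i})$. By memorylessness, we may generate EXP3 so that $t_k$ is the first round $t>t_{k-1}$ with $\sum_{j=t_{k-1}+1}^tq_j\ge\omega_k$, and the loss observed then is $l_k$. In other rounds, one of the remaining arms is drawn, in proportion to its probability, using fresh randomness. We build $Y$ from the same $\omega_k$ and $l_k$.

Write $\tilde v_k=V_{t_k}$ and $\tilde v_k^+=\tilde v_ke^{-l_k/\tilde v_k}$ for $k\ge1$, and $\tilde v_0^+=V_s$. By Eq.~\eqref{eq:rec},
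\begin{equation}\label{eq:path}
X_t=X_s-\mu_*u_t+\sum_{k\ge1:\,t_k<t}\frac{l_k}{\tilde v_k}+e_t,\qquad e_t=\sum_{j=s}^{t-1}(\mu_*\eta-\eta_j\xi_j-\delta_j).
\end{equation}
Consider the window $W=\{j:0\le u_j\le3n\}$. It has $O(n/\eta)$ rounds, and $\eta_j=\eta(1+O(n\eta))$ on it.

We bound $\E[\ind_H\max_{j\in W}|e_j|]$ in three parts. The martingale with increments $\eta_j(\xi_j-\E_j\xi_j)$ contributes $O(\sqrt{n\eta})$, by Doob's inequality. The terms $\mu_*\eta-\eta_j\E_j\xi_j$ contribute $O(n^2\eta)$, by Lemma~\ref{lem:moment}. For the terms $\delta_j$, note that $Z_{s,i}\le Cn/\eta$ on $H$, and that $\E_j[Z_{j+1,i}-Z_{j,i}]\le C$. So Eq.~\eqref{eq:delta} gives $\E[\ind_H\delta_j]\le Cn\eta^2$, and these terms also contribute $O(n^2\eta)$. The total is $O(n^{-14})$.

Fix $t$ as in the statement, and put $d=\lceil1/(n\eta)\rceil$. Outside an event of probability $C/n$, the following hold on $H$:
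\begin{enumerate}
\item[(i)] $|e_j|\le n^{-12}$ for all $j\in W$;
\item[(ii)] $\sum_{j\in W}\eta V_j\le n^2$, and arm $i$ is pulled at most $n^2$ times in $W$;
\item[(iii)] $\tilde v_k\ge n^{-2}$ whenever $t_k\in W$;
\item[(iv)] arm $i$ is not pulled in rounds $t-d,\ldots,t+d$.
\end{enumerate}
Each follows from Markov's inequality. For (ii) and (iv) we use $\E V_j\le C$. For (iii) we use that round $j$ contains a pull with $V_j<n^{-2}$ with probability at most $\eta_jn^{-2}$. From now on assume $H$ and (i)--(iv).

By Eq.~\eqref{eq:path} and (i), $V_j\le CV_{j'}$ for $j,j'\in W$ with $j'\le j\le j'+1/\eta$. Together with $V_s\le m$ and (ii), this gives $V_j\le Cn^2$ on $W$. In particular, $q_j=\eta V_j(1+O(n^{-12}))$. For $j\in W$ with $t_{k-1}<j\le t_k$, Eq.~\eqref{eq:path} gives
\begin{equation}\label{eq:growth}
V_j=(1+O(n^{-12}))\,\tilde v_{k-1}^+\,e^{\mu_*\eta(j-t_{k-1})}.
\end{equation}
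Summing the geometric series, we get
\begin{equation}\label{eq:hazard}
\tilde v_{k-1}^++\mu_*\sum_{j'=t_{k-1}+1}^jq_{j'}=(1+O(n^{-12}))\,V_j .
\end{equation}
At $j=t_k\in W$, the sum lies between $\omega_k$ and $\omega_k+q_{t_k}$. Hence $\tilde v_k=\tilde v_{k-1}^++\mu_*\omega_k+O(n^{-10})$.

These errors are not amplified. The map $v\mapsto ve^{-l/v}$ has derivative $(1+l/v)e^{-l/v}\in(0,1]$. Comparing with Eq.~\eqref{eq:chain} over at most $n^2$ pulls, we get $|\tilde v_k-v_k|\le Cn^{-8}$ whenever $t_k\in W$. By (iii), it follows that
\[
|1/\tilde v_k-1/v_k|\le Cn^{-4},\qquad \tilde v_k^+=(1+O(n^{-4}))\,v_k^+ .
\]

Now choose $k$ with $t_{k-1}<t\le t_k$, and let $y=X_s-\mu_*u_t+\sum_{j<k}l_j/v_j$. By Eq.~\eqref{eq:path}, $|X_t-y|\le Cn^{-2}$. By (iv) and $u_t\ge1$, we have $t-t_{k-1}\ge d$, so Eq.~\eqref{eq:growth} gives
\[
e^{-y}\ge(1-Cn^{-2})\,e^{\mu_*/n}\,v_{k-1}^+>v_{k-1}^+ .
\]
Also $t+d<t_k$, so at $j=t+d$ the sum in Eq.~\eqref{eq:hazard} is less than $\omega_k$. This gives $V_{t+d}\le(1+Cn^{-4})v_k$, and then Eq.~\eqref{eq:growth} gives
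\[
e^{-y}\le(1+Cn^{-2})\,e^{-\mu_*/n}\,v_k<v_k .
\]
By Eq.~\eqref{eq:Y}, $Y_{u_t}=y$, so $|X_t-Y_{u_t}|\le Cn^{-2}\le1/n$.
\end{proof}

\begin{theorem}\label{thm:last}
Suppose $0<\mu_*<\mu_i$. Then
\[
\Pr(A_T=i)=\Theta\left(\frac{(\mu_*/\mu_i)^{\log^*T}}{\sqrt T}\right).
\]
\end{theorem}
\begin{proof}
Let $I=\{t\le T:\eta(T-t)\le m^{1/4}\}$. Then $w(I)\ge m^{1/4}\ge T^{1/1500}$. Every $t\in I$ satisfies $n/2\le u_t\le2n$ and $|u_t-u_T|\le m^{1/4}$. By Lemmas~\ref{lem:moment} and~\ref{lem:tail}, applied at round $s\ge T/2$, the event $H$ fails with probability at most $C/\log\log T$.

Put $M=(\log\log T)^{2/3}$ and $g(x)=\min\{M,e^{-x}\}$. This function is bounded by $M$ and is $M$-Lipschitz. By Lemma~\ref{lem:couple}, and by Lemma~\ref{lem:mix} applied given $\Fcal_s$, every $t\in I$ satisfies
\[
|\E g(X_t)-\E g(X_T)|\le CM\Big(\frac1{\log\log T}+\frac1n+\frac1{m^{1/4}}\Big).
\]
By Lemma~\ref{lem:moment}, $0\le\E V_t-\E g(X_t)\le C/\sqrt M$. Hence $|\E V_t-\E V_T|\le C(\log\log T)^{-1/3}$ for all $t\in I$. Averaging over $I$,
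\[
\E V_T=\frac1{w(I)}\sum_{t\in I}\eta_t\E V_t+O\big((\log\log T)^{-1/3}\big).
\]
The first term is $\Theta(\theta^{\log^*T})$ by Theorem~\ref{thm:suffix}, and the second is of smaller order. Multiplying by $\eta_T$ gives the result.
\end{proof}

The constants in Theorem~\ref{thm:last} are not uniform in the gaps. At the cost of a logarithmic factor, the technique of Shamir and Zhang \cite{SZ13}, which uses an earlier iterate as the comparator, gives a uniform bound.

\begin{theorem}\label{thm:free}
For every distribution of losses in $[0,1]^K$ and every $T\ge1$,
\[
\E\Delta_{A_T}\le\Big(\alpha K+\frac{\log K}\alpha\Big)\frac{3+\log T}{\sqrt T}.
\]
\end{theorem}
\begin{proof}
Let $a_t=\E\Delta_{A_t}$. By Eq.~\eqref{eq:xi}, $\E\xi_t\ge\mu_*+a_t-\Gamma/(2\sqrt t)$. Fix any $s\le T$. Cross-entropy is at least entropy, and $\eta_{T+1}\le\eta_s$, so
\[
0\le\inner{p_s,Z_{T+1}-Z_s}=\sum_{t=s}^T\big(\inner{p_s,\hat\ell_t}-\xi_t\big).
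\]
Taking expectations,
\[
\sum_{t=s}^T(a_t-a_s)\le\sum_{t=s}^T\frac{\Gamma}{2\sqrt t}\le\frac{\Gamma(T-s+1)}{\sqrt T}.
\]
Let $\bar a_k$ be the mean of $a_{T-k+1},\ldots,a_T$. The choice $s=T-k$ gives $\bar a_{k+1}-a_{T-k}\le\Gamma/\sqrt T$, which is equivalent to $\bar a_k\le\bar a_{k+1}+\Gamma/(k\sqrt T)$. Thus $a_T\le\bar a_T+\Gamma(1+\log T)/\sqrt T$. Finally, for $j\in S$, the inequality $\E Z_{T+1,j}\ge0$ gives $T\bar a_T\le\log(K)/\alpha+\Gamma\sqrt T\le2\Gamma\sqrt T$.
\end{proof}

\section{Discussion}

We determined the order of the regret of anytime EXP3, and of its probability of playing each suboptimal arm, on all stochastic instances with $\mu_*>0$. Since $\log^*T\le4$ at any realistic horizon, the practical reading is negative: the adaptivity of exponential weights under full information \cite{MG19} is almost entirely lost under importance weighting, even with deterministic losses and a large gap. Asymptotically, the order depends on the distribution only through ratios of means. In particular, adding the same constant to all losses leaves every gap unchanged, yet changes the regret by an unbounded factor.

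Several questions remain. Theorems~\ref{thm:suffix} and~\ref{thm:last} do not cover $\mu_*=0$, where the best arm no longer reduces the depth of the others. We have not identified the leading constants, which we expect to be governed by the invariant measure of $Y$. We also do not know whether the factor $\log T$ in Theorem~\ref{thm:free} is necessary when the gaps shrink with $T$. Finally, the role of the ratio $\mu_*/\mu_i$ raises the question of whether centering the loss estimates at a learned baseline can give exponential weights polylogarithmic stochastic regret without explicit gap estimation.

\end{document}
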